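# Sharp convergence rates of the Nesterov scheme under directional growth and flatness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Nesterov scheme with momentum $n/(n+b)$ on convex functions whose growth and flatness exponents depend on the direction. We determine the worst-case convergence exponent for every $b>0$. This strengthens the rates obtained under growth and flatness by Apidopoulos, Aujol, Dossal and Rondepierre, and it removes their flatness hypothesis for functions that are smooth near the minimizer. If such a function has growth of order $p>2$, the classical choice $b=3$ already gives the rate $O(n^{-2p/(p-2)})$. For even $p\ge4$ the exact threshold is $b\ge\frac{3p}{2(p-2)}$, whereas the known condition without flatness is $b>5+\frac8{p-2}$. The analogous statement for the associated differential equation is false.

**Keywords:** convex optimization, Nesterov acceleration, growth condition, flatness, finite type, worst-case rates.

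## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^N}F(x),\tag{1.1}$$
where $F$ is convex, has an $L$-Lipschitz gradient, and has a unique minimizer $x^*$. Write $F^*=F(x^*)$. Given $0<\gamma\le1/L$, $b>0$ and $x_0=x_1$, the Nesterov scheme is
$$y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\gamma\nabla F(y_n),\qquad \alpha_n=\frac n{n+b}.\tag{1.2}$$
These assumptions hold throughout. For $b\ge3$ one has $F(x_n)-F^*=O(n^{-2})$, and the scheme is a discretization [15] of
$$\ddot x+\frac bt\dot x+\nabla F(x)=0.\tag{1.3}$$

Apidopoulos, Aujol, Dossal and Rondepierre [1] obtained faster rates under a flatness condition $H(\beta)$ and a growth condition $\mathcal L(p)$. They proved $O(n^{-2b\beta/(\beta+2)})$ when $p=2$, and $O(n^{-2p/(p-2)})$ when $p\ge\beta>2$ and $b\ge\frac{\beta+2}{\beta-2}$.

The exponent $\beta$ is dictated by the steepest direction of $F$, and $p$ by the flattest one. Thus neither statement covers a function equal to $x_1^2+x_2^4$ near the origin. We show that the scheme responds to the geometry direction by direction. Each direction has its own exponent, and the smallest one gives the rate. Smooth convex functions with polynomial growth always have the required directional structure.

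Section 2 describes the geometry. Section 3 states the results and compares them with earlier work. Section 4 contains the analysis, whose technical lemmas are proved in Appendices A and B.

## 2 Directional geometry of convex functions around their minimizer

**Definition 2.1** ([1]). Let $\beta\ge1$ and $p\ge2$.

1. $F$ satisfies $H(\beta)$ if $F(x)-F^*\le\frac1\beta\langle\nabla F(x),x-x^*\rangle$ near $x^*$.
2. $F$ satisfies $\mathcal L(p)$ if $K\|x-x^*\|^p\le F(x)-F^*$ near $x^*$, for some $K>0$.

Given an orthogonal decomposition $\mathbb R^N=\mathcal E_1\oplus\dots\oplus\mathcal E_k$ into *blocks*, we write $z^j$ for the projection of $z$ on $\mathcal E_j$.

**Definition 2.2.** Let $p_j\ge2$ and $1\le\beta_j\le p_j$ for $1\le j\le k$. We say that $F$ satisfies $\mathcal D(\boldsymbol\beta,\mathbf p)$ if there are such a decomposition and $K,C,\varepsilon>0$ for which, whenever $z=x-x^*$ is small,
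$$F(x)-F^*\le\sum_j\frac1{\beta_j}\langle\nabla F(x),z^j\rangle+C\,(F(x)-F^*)^{1+\varepsilon},\tag{2.1}$$
$$K\sum_j\|z^j\|^{p_j}\le F(x)-F^*.\tag{2.2}$$

Together, $H(\beta)$ and $\mathcal L(p)$ imply this condition with one block. The next lemma is essentially Schulz's normal form for convex functions of finite type [13]. We prove the version we need.

**Lemma 2.1.** *Suppose that $F$ satisfies $\mathcal L(p)$ and is of class $C^{\lfloor p\rfloor+1}$ near $x^*$. Then there are even integers $2\le m_1<\dots<m_k\le p$, called the types of $F$, such that $\mathcal D(\boldsymbol\beta,\mathbf p)$ holds with $\beta_j=p_j=m_j$.*

*Proof.* Take $x^*=0$, $F^*=0$ and $d=\lfloor p\rfloor$. For $2\le m\le d+1$ let
$$\mathcal V_m=\{x:\ F(tx)=O(|t|^m)\text{ as }t\to0\}.$$
These sets are subspaces, since $F(t(x+x'))\le\frac12F(2tx)+\frac12F(2tx')$. Moreover $\mathcal V_2=\mathbb R^N$, and $\mathcal V_{d+1}=\{0\}$ by $\mathcal L(p)$.

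For $m\le d$ and $x\in\mathcal V_m$, Taylor's formula gives $F(tx)=t^mT_m(x)+O(|t|^{m+1})$, where $T_m(x)=0$ if and only if $x\in\mathcal V_{m+1}$. Since $F\ge0$, we get $\mathcal V_m=\mathcal V_{m+1}$ for odd $m$. Let the $m_j$ be the integers with $\mathcal V_{m_j}\ne\mathcal V_{m_j+1}$, and put
$$\mathcal E_j=\mathcal V_{m_j}\cap\mathcal V_{m_j+1}^\perp,\qquad D_tx=\sum_jt^{1/m_j}x^j.$$

Use an orthonormal basis adapted to the blocks, and define the weight $[\iota]$ of a monomial by $(D_tx)^\iota=t^{[\iota]}x^\iota$. As $t\downarrow0$, locally uniformly in $x$,
$$t^{-1}F(D_tx)=\sum_{|\iota|\le d}c_\iota t^{[\iota]-1}x^\iota+O(t^{1/d}),$$
$$t^{-1}\sum_j\frac1{m_j}\langle\nabla F(D_tx),(D_tx)^j\rangle=\sum_{|\iota|\le d}[\iota]\,c_\iota t^{[\iota]-1}x^\iota+O(t^{1/d}).$$
The first left-hand side stays bounded on bounded parts of the coordinate axes, hence on the unit ball by convexity. The coefficients of the polynomial therefore stay bounded, so $c_\iota=0$ when $[\iota]<1$. Both left-hand sides thus equal $Q(x)+O(t^\varepsilon)$ for some $\varepsilon>0$, where $Q=\sum_{[\iota]=1}c_\iota x^\iota$.

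The polynomial $Q$ is convex and nonnegative. Its zero set is convex, contains $0$, and contains every line on which it contains a segment. So it is a subspace. Being invariant under $D_t$, it is the sum of its intersections with the $\mathcal E_j$. These are trivial because $Q=T_{m_j}$ on $\mathcal E_j$. Hence $Q>0$ on the unit sphere.

Finally, write a small $z\ne0$ as $D_tx$ with $\|x\|=1$ and $t$ small. Then $F(z)\ge ct\ge c\sum_j\|z^j\|^{m_j}$, and $F(z)-\sum_jm_j^{-1}\langle\nabla F(z),z^j\rangle=O(t^{1+\varepsilon})$. ∎

## 3 Main results and contributions

### 3.1 Main results

Attach to each block the exponents
$$r_j=\frac{2b\beta_j}{\beta_j+2},\qquad s_j=\frac{p_j}{p_j-2},\qquad a_j=\min\{\max\{r_j,s_j\},\,2s_j\},$$
with $s_j=a_j=\infty$ if $p_j=2$. If some $p_j>2$, set $a=\min_ja_j$ and
$$I=\{j:\ s_j<r_j=a\},\qquad J=\{j:\ r_j<s_j=a\}\cup\{j:\ 2s_j=a,\ \beta_j<p_j\}.$$
Define
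$$\rho_n=\begin{cases}(n\log n)^{-a}&\text{if }r_j=s_j\text{ for every }j\text{ with }a_j=a,\\ n^{-a}(\log n)^{\max_{j\in J}s_j}&\text{if }I\ne\emptyset\text{ and }J\neq\emptyset,\\ n^{-a}&\text{otherwise.}\end{cases}\tag{3.1}$$
The first two cases are disjoint and concern only finitely many values of $b$.

**Theorem 3.1.** *Let $F$ satisfy $\mathcal D(\boldsymbol\beta,\mathbf p)$ and let $b>0$. If some $p_j>2$, then*
$$F(x_n)-F^*+\|x_n-x_{n-1}\|^2=O(\rho_n).$$
*If all $p_j=2$, the left-hand side is $O(e^{-cn})$ for some $c>0$.*

**Corollary 3.1.** *Let $F$ satisfy $H(\beta)$ and $\mathcal L(p)$ with $p>2$ and $1\le\beta\le p$. Put $r=\frac{2b\beta}{\beta+2}$ and $s=\frac p{p-2}$. Then $F(x_n)-F^*=O(\rho_n)$, with $\rho_n$ as follows.*

| Range | $\rho_n$ |
|---|---|
| $r<s$ | $n^{-s}$ |
| $r=s$ | $(n\log n)^{-s}$ |
| $s<r<2s$ | $n^{-r}$ |
| $r=2s$ and $\beta<p$ | $n^{-2s}(\log n)^s$ |
| $r>2s$, or $r=2s$ and $\beta=p$ | $n^{-2s}$ |

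**Theorem 3.2.** *Fix $b,\gamma,\boldsymbol\beta,\mathbf p$, with all $\beta_j>1$ and some $p_j>2$. There are a dimension $N$, a convex $F$ with $\frac1\gamma$-Lipschitz gradient satisfying $\mathcal D(\boldsymbol\beta,\mathbf p)$, and a point $x_0=x_1$ such that*
$$\limsup_{n\to\infty}\frac{F(x_n)-F^*}{\rho_n}>0.$$
*In the second case of (3.1) with $k\ge2$, this is claimed only with $n^{-a}$ in place of $\rho_n$. When $k=1$, the function $F$ satisfies $H(\beta)$ and $\mathcal L(p)$, so every row of Corollary 3.1 is attained for $\beta>1$.*

If some $\beta_j=1$, the exponent $a$ is still optimal (Section 4.3.2), but we do not claim the exact order.

**Theorem 3.3.** *Let $F$ satisfy $\mathcal L(p)$ with $p>2$ and be of class $C^{\lfloor p\rfloor+1}$ near $x^*$. No flatness is assumed.*

1. *If $2$ is the only type of $F$, the convergence is geometric. Otherwise Theorem 3.1 holds for every $b>0$ with*
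$$a=\min_m\ \min\Big\{\max\Big\{\frac{2bm}{m+2},\frac m{m-2}\Big\},\frac{2m}{m-2}\Big\},$$
*where $m$ runs over the types of $F$ larger than $2$.*
2. *If $b\ge\min\{3,\frac{3p}{2(p-2)}\}$, and in particular if $b=3$, then*
$$F(x_n)-F^*=O\big(n^{-\frac{2p}{p-2}}\big).\tag{3.2}$$
3. *If $p\ge4$ is even and $b<\frac{3p}{2(p-2)}$, then (3.2) fails for some such $F\in C^\infty(\mathbb R^2)$ and some starting point.*

**Remark 1 (Analytic functions).** Uniqueness can be dropped if $F$ is real-analytic on $\mathbb R^N$. Its minimizers then form an affine subspace, and by convexity $F$ is constant in the directions of that subspace. The iterates remain in an orthogonal slice. On that slice the minimizer is unique, and $\mathcal L(p)$ holds for some $p$ by the Łojasiewicz inequality [9].

### 3.2 Comments and relation with prior works

**State of the art for the Nesterov scheme.** Theorem 3.2 of [1] lies in the last row of Corollary 3.1, because its hypothesis on $b$ means $r\ge\frac{2\beta}{\beta-2}$.

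Without flatness, Aujol, Dossal, Labarrière and Rondepierre [3] proved (3.2) for $b>5+\frac8{p-2}$. They allow composite objectives and several minimizers, which we do not. Yang et al. [17] showed that (3.2) is attained in the parameter ranges of [1] and [3] when $b>3$, and left the necessary friction open.

For $x_1^2+x_2^4$, the rate $O(n^{-4})$ was therefore guaranteed for $b>9$. Theorem 3.3 gives it for $b\ge3$, and no smaller threshold works for smooth functions with $p=4$. Some regularity beyond a Lipschitz gradient is needed: for $b=3$ and $p\ge4$, Theorem 3.2 with $\beta$ close to $1$ gives exponents arbitrarily close to $2$.

**Comparison with gradient descent.** Under $\mathcal L(p)$, gradient descent has rate $O(n^{-p/(p-2)})$, and converges geometrically if $p=2$ [7]. Theorem 3.1 gives (1.2) these guarantees however small $b$ is. For $p=2$ it replaces the polynomial bound of [1, Theorem 3.1, point 2(iii)] by a geometric one. Geometric convergence with the usual momentum rules was already known for strongly convex functions [5, 8].

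**Comparison with the continuous setting.** The exponents $r$ and $2s$ appear for (1.3) in [4, 10]. The exponent $s$ comes from the gradient dissipation of the discrete scheme, which Shi, Du, Jordan and Su [14] interpret as Hessian-driven damping. This dissipation removes the steep directions. Indeed, for $x_1^2+x_2^4$ and $b=3$, the quadratic coordinate limits (1.3) to the order $t^{-3}$ [15], whereas the scheme achieves $n^{-4}$.

## 4 Asymptotic analysis

### 4.1 Schema of proofs

We use an energy of the type found in [15, 4, 1], with different parameters in each block. Given a target exponent $\sigma$, the blocks with $r_j\ge\sigma$ are controlled by flatness. The other blocks leave an error that is linear in the gradient, and the dissipation absorbs it. To keep this dissipation at $\gamma=1/L$, we use the sharp convexity inequality familiar from performance estimation [6, 16].

For the lower bounds with $\beta=p$, we reverse the same energy identity. For $\beta<p$, we prescribe an orbit and interpolate a convex function. This principle is used in [16, 17], and with planar spirals in [12]. Our orbit is a spiral whose plane moves along a snowflake curve, built by Assouad's method [2].

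### 4.2 The Lyapunov energy

After a translation and the replacement of $F$ by $\gamma(F-F^*)$, we may assume $x^*=0$, $F^*=0$, $\gamma=1$ and $L\le1$. Constants $c,C>0$ may change from line to line. Set
$$v_n=x_n-x_{n-1},\qquad g_n=\nabla F(y_n),\qquad w_{n+1}=F(y_n)-\tfrac12\|g_n\|^2,$$
$$U_n=w_n+\tfrac12\|v_n\|^2,\qquad \Gamma_n=U_n+n^{-2}\|x_n\|^2.$$
Thus $v_{n+1}=\alpha_nv_n-g_n$. Define the dissipation $\Delta_n$ by
$$U_{n+1}=U_n-\tfrac12(1-\alpha_n^2)\|v_n\|^2-\Delta_n.\tag{4.1}$$
With $P_n^j=\langle x_n^j,v_n^j\rangle$, direct expansion gives
$$w_n=F(y_n)+\Delta_n-\alpha_n\langle g_n,v_n\rangle,\tag{4.2}$$
$$P^j_{n+1}=\alpha_nP_n^j+\alpha_n^2\|v_n^j\|^2-\langle g_n^j,y_n^j\rangle-\alpha_n\langle g_n^j,v_n^j\rangle+\|g_n^j\|^2.\tag{4.3}$$

**Lemma 4.1.** *For $n\ge2$ we have $F(x_n)\le w_n$, $\Delta_n\ge\frac12\|g_n\|^2$ and $F(y_n)\le U_n$. Moreover $x_n\to0$, $y_n\to0$ and $U_n\downarrow0$.*

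Fix $\sigma>0$ and $\tau\ge0$, and let $\sigma_n=\sigma+\tau/\log n$. The following coefficients depend on $n$ only through $\sigma_n$:
$$\lambda_j=\min\Big\{\frac{\sigma_n}{\beta_j},\,b-\frac{\sigma_n}2\Big\},\qquad \mu_j=\lambda_j(2\lambda_j+1-b),\qquad \kappa_j=b-\frac{\sigma_n}2-\lambda_j\ge0,$$
$$\theta_j=\frac{\sigma_n}{\beta_j}-\lambda_j=\frac b{r_j}(\sigma_n-r_j)_+,\qquad \nu_j=\lambda_j(b-1-\lambda_j)\Big(\lambda_j+1-\frac{\sigma_n}2\Big).$$
The energy is
$$E_n=U_n+\sum_j\Big(\frac{\lambda_j}nP_n^j+\frac{\mu_j}{2n^2}\|x_{n-1}^j\|^2\Big).$$

**Lemma 4.2.** *For $n\ge3$,*
$$\begin{aligned}E_{n+1}-\Big(1-\frac{\sigma_n}n\Big)E_n={}&-\Delta_n+\frac1n\Big(\sigma_nF(y_n)-\sum_j\lambda_j\langle g_n^j,y_n^j\rangle\Big)\\&-\sum_j\frac{\kappa_j}n\Big\|v_n^j+\frac{\lambda_j}nx_n^j\Big\|^2+\sum_j\frac{\nu_j}{n^3}\|x_n^j\|^2+\mathcal R_n,\end{aligned}\tag{4.4}$$
*where*
$$|\mathcal R_n|\le C\Big(\frac{\log^2n}n\Delta_n+\frac{\Gamma_n}{n\log^2n}\Big)$$
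*and $C$ depends only on $b,\boldsymbol\beta,\sigma,\tau$.*

By Young's inequality, for large $n$,
$$|E_n-U_n|\le\tfrac14U_n+Cn^{-2}\|x_n\|^2.\tag{4.5}$$
Suppose that $s=\min_js_j$ is finite. When $U_n$ is small, (2.2) and Lemma 4.1 give
$$\|x_n^j\|^2+\|y_n^j\|^2\le CU_n^{1-1/s_j}.\tag{4.6}$$
Also $n^{-2}U_n^{1-1/s}\le\eta U_n+C_\eta n^{-2s}$ for every $\eta>0$. Therefore
$$|E_n-U_n|\le\tfrac12U_n+Cn^{-2s},\qquad \Gamma_n\le C\max\{E_n,n^{-2s}\}.\tag{4.7}$$
The constants and thresholds in (4.5)–(4.7) do not depend on the starting point.

### 4.3 Proofs

#### 4.3.1 Proof of Theorem 3.1

**The case where all $p_j=2$.** Let $P_n=\langle x_n,v_n\rangle$ and take $n$ large. Then $|P_n|\le CU_n$. From $K\|y_n\|^2\le F(y_n)\le\langle g_n,y_n\rangle$ we get $F(y_n)\le\langle g_n,y_n\rangle\le C\Delta_n$. So (4.2) and (4.3) give
$$U_n\le C(\Delta_n+\|v_n\|^2),\qquad P_{n+1}-P_n\ge\tfrac12\|v_n\|^2-C\Delta_n-CU_n/n.$$
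For small $\eta>0$, the quantity $U_n-\eta P_n$ is comparable to $U_n$. By (4.1), it eventually decreases by at least $cU_n$ at each step. Hence it decays geometrically.

From now on some $p_j>2$.

**Part 1: a scalar recursion.** By (2.1), the second term on the right of (4.4) is at most
$$\frac CnU_n^{1+\varepsilon}+\frac1n\sum_j\theta_j\|g_n^j\|\|y_n^j\|\le\frac CnU_n^{1+\varepsilon}+\frac14\|g_n\|^2+\sum_j\frac{\theta_j^2}{n^2}\|y_n^j\|^2.$$
For large $n$, the term $-\Delta_n$ absorbs both $\frac14\|g_n\|^2$ and the first part of $\mathcal R_n$. Using (4.6), we obtain
$$E_{n+1}\le\Big(1-\frac{\sigma_n}n\Big)E_n+\frac Cn\Big[U_n^{1+\varepsilon}+\frac{\Gamma_n}{\log^2n}+\sum_j\Big(\frac{\theta_j^2}n+\frac{|\nu_j|}{n^2}\Big)U_n^{1-1/s_j}\Big].$$

Take a trial rate $\pi_n=n^{-d}(\log n)^{-\ell}$ with $\pi_n\ge n^{-2s}$ for large $n$, and set $A_n=\max\{1,E_n/\pi_n\}$. By (4.7),
$$U_n\le\Gamma_n\le CA_n\pi_n,$$
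so it suffices to bound $A_n$. Since $\pi_n/\pi_{n+1}=1+\frac dn+\frac\ell{n\log n}+O(n^{-2})$, for large $n$ we have
$$A_{n+1}\le\max\{1,\ A_n(1+B_n/n)\},\tag{4.8}$$
where
$$B_n=d+\frac\ell{\log n}-\sigma_n+CU_n^\varepsilon+\frac C{\log^2n}+C\sum_j\Big(\frac{\theta_j^2}n+\frac{|\nu_j|}{n^2}\Big)(A_n\pi_n)^{-1/s_j}.$$

**Part 2: a preliminary rate.** Take $\tau=\ell=0$, $0<\sigma<\min\{2,r_1,\dots,r_k\}$ and $d=\sigma/2$. All $\theta_j$ vanish and $B_n\to-\sigma/2$, so $A_n$ is bounded. Thus $U_n$ decays at least polynomially, and below we absorb $U_n^\varepsilon$ into $C/\log^2n$.

**Part 3: the rates.** We use the inequalities $a\le2s_j$ and $a\le\max\{r_j,s_j\}$, valid for every $j$.

*(i) Suppose $I=\emptyset$.* Take $d=a$ and $\tau=\ell=0$. Choose $\sigma>a$ with $\sigma\le r_j$ whenever $r_j>a$. If $\theta_j\ne0$, then $r_j\le a$, and so $s_j\ge a$ because $j\notin I$. Hence
$$B_n\le a-\sigma+o(1)+C\sum_{p_j>2}A_n^{-1/s_j}.$$
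For large $n$, (4.8) gives $A_{n+1}\le2A_n$. It also gives $A_{n+1}\le A_n$ whenever $A_n$ exceeds a fixed constant. So $A_n$ is bounded.

*(ii) Suppose $I\ne\emptyset$.* Take $d=\sigma=a$ and $\tau=\ell=0$. The term containing $\theta_j$ is zero or decays polynomially, unless $r_j<s_j=a$. The term containing $\nu_j$ decays polynomially, unless $2s_j=a$.

If $2s_j=a$ and $\beta_j=p_j$, then $r_j\ge a$. Hence $\lambda_j=a/p_j=a/2-1$, and $\nu_j=0$. It follows that
$$B_n\le\frac C{\log^2n}+C\sum_{j\in J}A_n^{-1/s_j}.$$
If $J=\emptyset$, then $A_n$ is bounded, since $\sum1/(n\log^2n)<\infty$. Otherwise let $\bar s=\max_{j\in J}s_j$. The sequence $Y_n=A_n^{1/\bar s}$ satisfies
$$Y_{n+1}\le\Big(1+\frac C{n\log^2n}\Big)Y_n+\frac Cn,$$
so $A_n=O((\log n)^{\bar s})$.

*(iii) Suppose we are in the first case of (3.1).* Take $d=\ell=\sigma=a$ and $\tau=a+1$. Now $2s_j>a$ for all $j$. A block with $a_j>a$ has $r_j>a$ or $s_j>a$, so its contribution decays polynomially. A block with $r_j=s_j=a$ has $\theta_j=O(1/\log n)$ and $\pi_n^{-1/s_j}=n\log n$. Thus
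$$B_n\le\frac{-1+o(1)+CA_n^{-1/a}}{\log n},$$
and $A_n$ is bounded as in (i). ∎

Corollary 3.1 is the case $k=1$.

#### 4.3.2 Proof of Theorem 3.2

For $p>2$, fix an even $C^2$ function $\varphi_p:\mathbb R\to\mathbb R$ that equals $|x|^p$ near $0$, has $0\le\varphi_p''\le\frac14$, and has bounded derivative. Take it $C^\infty$ when $p$ is even. In the next two lemmas $p>2$, and $r,s,\rho_n$ are those of Corollary 3.1.

**Lemma 4.3.** *Let $\beta=p$, $b>0$ and $F=\varphi_p$. For some $x_0=x_1$ we have $\limsup F(x_n)/\rho_n>0$.*

**Lemma 4.4.** *Let $1<\beta<p$ and $r\le2s$. There are $N$, a convex $F$ on $\mathbb R^N$ with $1$-Lipschitz gradient and minimum $F(0)=0$, and $x_0=x_1$, such that $H(\beta)$ and $\mathcal L(p)$ hold and $\liminf F(x_n)/\rho_n>0$.*

If $\beta<p$ and $r>2s$, then also $\frac{2bp}{p+2}>2s$, and $\varphi_p$ satisfies $H(\beta)$. So the two lemmas prove the theorem for $k=1$.

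For $k\ge2$, choose a block whose one-block rate is the slowest, and put the corresponding example on it. On each other block put $\varphi_{p_j}$, or $x^2/2$ if $p_j=2$. The sum satisfies $\mathcal D(\boldsymbol\beta,\mathbf p)$, and the scheme acts separately on each block. The slowest one-block rate is $(n\log n)^{-a}$ in the first case of (3.1), and is at least $n^{-a}$ otherwise. ∎

For these sums, (2.1) remains true when any $\beta_j$ is decreased. Since $a$ is continuous in $\boldsymbol\beta$, no exponent larger than $a$ is valid when some $\beta_j=1$.

#### 4.3.3 Proof of Theorem 3.3

Point 1 follows from Lemma 2.1 and Theorem 3.1.

For point 2, we may assume that some type is at least $4$. Then $p\ge4$ and $b\ge\frac{3p}{2(p-2)}$. Each type $m_j\ge4$ satisfies
$$r_j\ge\frac{4b}3\ge\frac{2p}{p-2},\qquad 2s_j\ge\frac{2p}{p-2}.$$
Hence $a\ge\frac{2p}{p-2}>2$. Every finite $s_j$ is at most $2$, and $\beta_j=p_j$ for all $j$. So $J=\emptyset$, and (3.2) follows.

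For point 3, take $F(x_1,x_2)=\varphi_4(x_1)+\varphi_p(x_2)$. By Lemma 4.3, the first coordinate has an orbit whose exponent is at most $\max\{4b/3,2\}<\frac{2p}{p-2}$. ∎

## A Proofs of the lemmas of Section 4

### Proof of Lemma 4.1

The descent lemma gives $F(x_n)\le w_n$. By [11, Theorem 2.1.5],
$$F(y_{n-1})\ge F(y_n)+\langle g_n,y_{n-1}-y_n\rangle+\tfrac12\|g_{n-1}-g_n\|^2.$$
Since $y_n=x_{n+1}+g_n$, this reads $w_{n+1}\le w_n+\langle g_n,v_{n+1}\rangle$. Together with $\alpha_nv_n=v_{n+1}+g_n$, it gives $\Delta_n\ge\frac12\|g_n\|^2$. Consequently $F(y_n)\le U_{n+1}+\Delta_n\le U_n$ and $\sum\|g_n\|^2<\infty$.

A convex function on $\mathbb R^N$ with a unique minimizer is coercive, so $(y_n)$ is bounded. Thus $F(y_n)\le\langle g_n,y_n\rangle\to0$. It follows that $y_n\to0$, $x_n\to0$ and $U_n\to0$. ∎

### Proof of Lemma 4.2

Write $\simeq$ for equality up to an error of the size allowed for $\mathcal R_n$. From $n$ to $n+1$, the coefficients $\lambda_j,\mu_j$ change by $O(1/(n\log^2n))$. Denote their new values by $\lambda_j^+,\mu_j^+$. We have
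$$|P_n^j|\le Cn\Gamma_n,\qquad \|v_n\|+\frac{\|y_n\|}n\le C\sqrt{\Gamma_n},\qquad \frac{\|g_n\|\sqrt{\Gamma_n}}n\simeq0,$$
the last by Young's inequality. From (4.1) and (4.2),
$$U_{n+1}-\Big(1-\frac{\sigma_n}n\Big)U_n\simeq-\Delta_n+\frac{\sigma_n}nF(y_n)+\frac{\sigma_n/2-b}n\|v_n\|^2.$$
In each block, omitting $j$, (4.3) gives
$$\frac{\lambda^+P_{n+1}}{n+1}-\Big(1-\frac{\sigma_n}n\Big)\frac{\lambda P_n}n\simeq\frac\lambda n\big(\|v_n\|^2-\langle g_n,y_n\rangle\big)+\frac{\lambda(\sigma_n-1-b)}{n^2}P_n.$$
The identity $\|x_{n-1}\|^2=\|x_n\|^2-2P_n+\|v_n\|^2$ gives
$$\frac{\mu^+\|x_n\|^2}{2(n+1)^2}-\Big(1-\frac{\sigma_n}n\Big)\frac{\mu\|x_{n-1}\|^2}{2n^2}\simeq\frac\mu{n^2}P_n+\frac{\mu(\sigma_n/2-1)}{n^3}\|x_n\|^2.$$
Add these relations, and use $\lambda(\sigma_n-1-b)+\mu=-2\kappa\lambda$ and $\mu(\sigma_n/2-1)=\nu-\kappa\lambda^2$. ∎

### Proof of Lemma 4.3

**The case $r\le2s$.** By (4.2), $\Delta_n$ is the sum of $w_n-F(x_n)$ and $F(x_n)-F(y_n)-g_n(x_n-y_n)$. Therefore
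$$\Delta_n\le\tfrac12g_{n-1}^2+\tfrac12v_n^2\max_{[x_n,y_n]}F''.$$
Since $F'^2\le F/2$, we have $w_n\ge\frac34F(y_{n-1})$. We deduce that $\Delta_n\le U_n/3$, and that $\Delta_n\le CU_n^{1+1/s}$ whenever $U_n\le\eta$, for $\eta$ small. In particular $U_{n+1}\ge U_n/2$ for $n\ge n_0$. Here and below, $n_0$ does not depend on the starting point.

Take $\sigma=r$ and $\tau=0$. Then $\kappa=0$, and the second term on the right of (4.4) vanishes when $U_n\le\eta$. If $r=2s$, then also $\nu=0$.

Suppose that $U_n\le\eta$ and $E_n\ge n^{-2s}$. If $r<2s$, suppose moreover that $E_n\ge n^{-2s}(\log n)^{2s}$. By (4.4), (4.6) and (4.7),
$$E_{n+1}\ge\Phi_n(E_n),\qquad \Phi_n(E)=E\Big(1-\frac rn-\frac{C_0}{n\log^2n}-C_0E^{1/s}\Big).$$
Decrease $\eta$ and increase $n_0$ so that $\Phi_n$ is increasing on $[0,2\eta]$, and so that $U_n\le\eta$ implies $E_n\le2\eta$.

Put $\underline\rho_n=\epsilon\rho_n$ with $\epsilon$ small if $r\le s$, and $\underline\rho_n=n^{-r}e^{2C_0/\log n}$ if $r>s$. For large $n$, this sequence exceeds the lower bounds just required of $E_n$. Expanding $\underline\rho_{n+1}/\underline\rho_n$ shows that $\Phi_n(\underline\rho_n)\ge\underline\rho_{n+1}$ for large $n$.

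Since $F'$ is bounded, we can choose $x_0=x_1$ so large that $U_{n_0}>\eta$. At the first index $n_1$ with $U_{n_1}\le\eta$, we have $U_{n_1}\ge\eta/2$. So (4.7) gives $E_{n_1}\ge\underline\rho_{n_1}$, provided $n_0$ was chosen large enough. By induction, $E_n\ge\underline\rho_n$ for all $n\ge n_1$.

Assume for contradiction that $F(x_n)=o(\rho_n)$. We have $|y_n|\le\frac43|x_{n+1}|$, and $\rho_n\ge n^{-2s}$ for large $n$. Hence $w_n$, $g_n^2$ and $x_n^2/n^2$ are all $o(\rho_n)$. Then (4.5) forces $v_n^2\ge c\rho_n$, so $v_{n+1}=\alpha_nv_n-g_n$ eventually has the sign of $v_n$. This gives $|x_n|=\sum_{i>n}|v_i|\ge cn\sqrt{\rho_n}$, a contradiction.

**The case $r>2s$.** Take $\sigma=2s$ and $\tau=0$. Then $\lambda=s-1$ and $\theta=\nu=0$. Also $\mu<0$, because $b>2s-1$.

Start from $x_0=x_1=\epsilon n_1^{1-s}$, with $\epsilon$ small and $n_1$ large, so that $x_1^{p-2}=\epsilon^{p-2}n_1^{-2}$. By induction on $n\le n_1$,
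$$|v_n|\le Cnx_1^{p-1},\qquad |x_n-x_1|\le C\epsilon^{p-2}x_1.$$
Also $U_n\le U_2=x_1^p$. Thus
$$n_1^{2s}E_{n_1}=\epsilon^2\big(\mu/2+O(\epsilon^{p-2})\big)\le\mu\epsilon^2/4$$
for a fixed small $\epsilon$ and all large $n_1$.

As long as $E_n\le0$, (4.4) and (4.7) give
$$(n+1)^{2s}E_{n+1}\le n^{2s}E_n+\frac C{n\log^2n}.$$
For $n_1$ large, it follows that $n^{2s}E_n\le\mu\epsilon^2/8$ for all $n\ge n_1$. By (4.5), $x_n^2\ge cn^{2-2s}$, that is, $F(x_n)\ge cn^{-2s}$. ∎

### Proof of Lemma 4.4

**Step 1: the orbit.** For large $t$, define
$$S(t)=t^{-s},\qquad(t\log t)^{-s},\qquad t^{-r}\Big(1+\frac1{\log t}\Big),\qquad t^{-2s}(\log t)^s$$
in the cases $r<s$, $r=s$, $s<r<2s$ and $r=2s$ respectively. With $\vartheta>0$ to be chosen, put
$$\omega=(\vartheta S^{1/s})^{1/2},\qquad R=\frac{\sqrt S}{\omega}=\vartheta^{-1/2}S^{1/p},\qquad M=t\omega.$$
Then $\omega^2=O(1/t)$, and $M$ increases to infinity. For $l\le3$, the $l$-th derivatives of $S,\omega,R$ are $O(t^{-l})$ times the functions themselves.

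Let $\zeta$ be the curve of Lemma B.1, with $\Omega(\log t)=M(t)^{9/10}$ for large $t$ and $\Omega$ constant before.

Let $0<\delta_0\le\frac14$ and $\Lambda>1$ be constants to be fixed in Step 3. On the circle $\mathbb R/(\Lambda+2)\mathbb Z$, take finitely many smooth nonnegative functions whose squares sum to $1$, each supported in an arc shorter than $\delta_0$. They form a unit vector $z(\cdot)$ whose values at two real arguments are orthogonal when these arguments are at distance in $[\delta_0,\Lambda+1]$. Set
$$u(t)=\zeta(\log t)\otimes z(\log t)\in\mathbb R^d.$$
This is a unit vector, and its values have nonnegative inner products. For $l=1,2,3$ it satisfies $\|u^{(l)}\|=O(\omega^lM^{-(l+3)/10})$.

Regard $\mathbb C^d$ as a real Euclidean space, and define
$$\dot\phi=\sqrt{\omega^2-\|\dot u\|^2},\qquad\xi=e^{i\phi}u,\qquad X=R\xi.$$
Then $\|\xi\|=1$, $\|\dot\xi\|=\omega$, and $V:=\|\dot X\|^2=S+\dot R^2$. Differentiation gives $\ddot\phi=O(\omega^2M^{-1/2})$ and $\phi^{(3)}=o(\omega^3)$. Hence
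$$X^{(l)}=R\omega^l\big(i^l\xi+o(1)\big),\qquad l=1,2,3.$$

For large $n$, let $x_n=X(n)$, $v_n=x_n-x_{n-1}$ and $G_n=\alpha_{n-1}v_{n-1}-v_n$. A subscript on a function of $t$ denotes its value at that integer, and a missing argument is $n$. Finite differences are averages of derivatives, so $G_n=-\ddot X(n)+O(R\omega/n)$. We obtain
$$G_n=R\omega^2\big(\xi_n-2i\dot\phi\,\omega^{-2}e^{i\phi}\dot u+O(M^{-1/2})\big)=R\omega^2(\xi_n+o(1)),\tag{A.1}$$
$$G_{n+1}-G_n=R\omega^3(i\xi_n+o(1)),\qquad v_{n+1}=R\omega(i\xi_n+o(1)).\tag{A.2}$$
We shall build a convex function with subgradient $G_n$ at $x_n$, and then take its Moreau envelope.

**Step 2: the values.** We define $f_n$ by $f_n\to0$ and
$$f_{n+1}-f_n=\tfrac12\langle G_n+G_{n+1},v_{n+1}\rangle.\tag{A.3}$$
The following computation shows that the increments are summable.

For $t,t'\in[n-2,n+1]$, polarization and $\|\ddot X\|\le2R\omega^2$ give $\langle\dot X(t),\dot X(t')\rangle=V+O(S/n)$. Expanding (A.3), we get
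$$f_n-f_{n+1}=\frac{\|v_{n+1}\|^2-\|v_{n-1}\|^2}4+\frac{\|v_{n+1}-v_{n-1}\|^2}4+\frac bnV+O(S/n^2).$$
Thus $|f_{n+1}-f_n|\le CS/n$ for large $n$, with $C$ independent of $\delta_0$ and $\Lambda$. Summation gives
$$f_n=\int_n^\infty\Big(\frac btV(t)+(1+o(1))\,\omega(t)^2S(t)\Big)dt-\frac V2+O(S/n).$$
Next, use $\langle\ddot X,X\rangle=R\ddot R-S$, $\langle\ddot X,\dot X\rangle=\dot V/2$ and $\langle\dot X,X\rangle=R\dot R$. Taylor's formula gives
$$\langle G_n,x_n\rangle=S-R\ddot R-\frac bnR\dot R+O(S/n).$$

Put $q_n=\langle G_n,x_n\rangle/f_n$. Since $\frac br-\frac12=\frac1\beta$, the last two formulas yield the following table.

| Case | $S(n)^{-1}\int_n^\infty S(t)\,dt/t$ | $1/q_n$ |
|---|---|---|
| $r<s$ | $\frac1s$ | $\frac{b+\vartheta}s-\frac12+o(1)$ |
| $r=s$ | $\frac1r-\frac{1+o(1)}{r\log n}$ | $\frac1\beta-\frac{b-\vartheta+o(1)}{r\log n}$ |
| $s<r<2s$ | $\frac1r-\frac{1+o(1)}{r^2\log^2n}$ | $\frac1\beta-\frac{b+o(1)}{r^2\log^2n}$ |
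| $r=2s$ | $\frac1r+\frac{1+o(1)}{2r\log n}$ | $\frac1\beta-\frac1{\log n}\Big(\frac{(s-1)(b-2s+1)}{\beta\vartheta}-\frac b{2r}+o(1)\Big)$ |

The term $\omega^2S$ matters only in the first two rows. The derivatives of $R$ matter only in the last row, where $t\dot R/R\to1-s$, $t^2\ddot R/R\to s(s-1)$ and $R^2/t^2=S/(\vartheta\log t)$. In that row $b>2s-1$, because $\beta<p$.

In the first row $\frac bs-\frac12<\frac1\beta$, so we can choose $\vartheta$ to place the limit of $1/q_n$ in $(1/p,1/\beta)$. In the other rows we take $\vartheta$ small. In all cases, for large $n$,
$$q_n\to q\in[\beta,p),\qquad q_n-\beta\ge\frac c{\log^2n},\qquad f_n\sim\frac{S(n)}q.\tag{A.4}$$

**Step 3: the interpolation inequalities.** Fix $\bar q\in(q,p)$. Define the convex functions
$$\Theta_n(h)=\begin{cases}(1+q_n(h-1))_+,&h\le1,\\h^{q_n},&h\ge1,\end{cases}\qquad\psi_n(x)=f_n\,\Theta_n\Big(\frac{\langle G_n,x\rangle}{\langle G_n,x_n\rangle}\Big).$$
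They satisfy $\psi_n(x_n)=f_n$ and $\nabla\psi_n(x_n)=G_n$. By (A.1) and $q>1$, for large $n$,
$$\psi_n(x)\le f_n\max\{1,2\|x\|/R_n\}^{\bar q},\qquad \psi_n(x)=0\ \text{ if }\ \|x\|\le\tfrac{q-1}{2q}R_n.\tag{A.5}$$
We claim that, for $n_0$ large enough,
$$\psi_n(x_m)\le f_m\qquad\text{for all }m,n\ge n_0.\tag{A.6}$$
Write $h=\langle G_n,x_m\rangle/\langle G_n,x_n\rangle$ and $\delta=|\log(m/n)|$. We distinguish four ranges.

*(a) $0<|m-n|\le1/\omega$.* In this range $R$ and $\omega$ are constant up to a factor $1+o(1)$. For $l,l'$ between $m$ and $n$, we have $\|\xi_l-\xi_{l'}\|\le1+o(1)$. So (A.2) gives $\langle G_{l+1}-G_l,v_{l'+1}\rangle\ge S\omega^2/3$. Summing (A.3), for either order of $m$ and $n$, we find
$$f_m-f_n-\langle G_n,x_m-x_n\rangle\ge\tfrac16S\omega^2(m-n)^2.$$
This proves (A.6) if $h\le1$.

If $h>1$, use (A.1) and $\langle x_n,x_m-x_n\rangle\le R_n(R_m-R_n)$ to get $h-1=o(\omega|m-n|)$. Then $\psi_n(x_m)$ exceeds $f_n+\langle G_n,x_m-x_n\rangle$ by $O(S(h-1)^2)=o(S\omega^2(m-n)^2)$, and (A.6) follows again.

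*(b) $|m-n|>1/\omega$ and $\delta\le2\delta_0$.* Here $\delta\ge1/(2M)$. Let $D=\|\xi_m-\xi_n\|$. The nonnegativity of the inner products and Lemma B.1 give
$$D\ge\|u_m-u_n\|\ge\|\zeta(\log m)-\zeta(\log n)\|\ge c\min\{\delta^{1/3},M^{3/5}\delta\}\ge c_1\delta^{2/5}.$$
In particular $M^{-1/2}=o(D)$. Also $D\ge|\sin(\phi_m-\phi_n)|$. Since $u$ is real and $\dot u\perp u$,
$$|\langle ie^{i\phi_n}\dot u_n,\xi_m-\xi_n\rangle|=|\sin(\phi_m-\phi_n)\,\langle\dot u_n,u_m-u_n\rangle|\le\|\dot u_n\|D^2.$$
Now (A.1) gives $h=\frac{R_m}{R_n}\big(1-(\frac12+o(1))D^2\big)$. Together with Step 2, this yields
$$h\le1+C_1\delta-\tfrac14c_1^2\delta^{4/5},\qquad f_m/f_n\ge1-C_1\delta.$$
The constants $c_1,C_1$ do not depend on $\delta_0,\Lambda$, although $n_0$ does. Fix $\delta_0$ so small that the first bound implies $h\le1-C_1\delta$. Then $\Theta_n(h)\le(1-C_1\delta)_+\le f_m/f_n$.

*(c) $2\delta_0<\delta\le\Lambda$.* By the choice of $z$, the vector $x_m$ is orthogonal to $x_n,x_{n-1},x_{n-2}$. So $h=0$ and $\psi_n(x_m)=0$.

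*(d) $\delta>\Lambda$.* The ratio $t\dot R/R$ has a negative limit. If $m>n$, then $R_m/R_n\le e^{-c\Lambda}$, and (A.5) gives $\psi_n(x_m)=0$ for large $\Lambda$. If $m<n$, then $R_m/R_n\ge e^{c\Lambda}$, and for large $\Lambda$,
$$\psi_n(x_m)\le f_n(2R_m/R_n)^{\bar q}\le\tfrac12f_n(R_m/R_n)^p\le f_m.$$
This fixes $\Lambda$ and proves (A.6).

**Step 4: the convex function.** Work in $\mathbb R^N=\mathbb C^d\oplus\mathbb Re$, where $e$ is an additional unit vector. Let $\psi_0(x)=K\|x\|^p$ for $\|x\|\le1$, and $\psi_0(x)=K(1+p(\|x\|-1))$ otherwise. Choose $K>0$ so that $\psi_0(x_n)\le f_n$ for all large $n$. Take $n_0$ large, so that also $R_n\le1$ for $n\ge n_0$, and set
$$f=\sup\{\psi_0,\ \psi_n\ (n\ge n_0)\}.$$
By (A.5), $f\le C\|x\|^p$, so $\partial f(0)=\{0\}$. By (A.6), $f(x_n)=f_n$ and $G_n\in\partial f(x_n)$. Moreover $\psi_n\to0$ locally uniformly, so the supremum is locally a finite maximum away from $0$.

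We claim that, for $x$ near $0$ and $g\in\partial f(x)$,
$$\langle g,x\rangle-\beta f(x)\ge\tfrac\beta2\|g\|^2.\tag{A.7}$$
The set of such $g$ is convex, so it suffices to check the gradients of the active functions at $x\ne0$.

For $\psi_0$, the claim follows from $p>\max\{\beta,2\}$. If $\psi_n$ is active, (A.5) gives $\|x\|\le CR_n$, and hence $\|\nabla\psi_n(x)\|^2\le C\|G_n\|^2\le Cf_n/n$. On the other hand, $h\Theta_n'(h)-\beta\Theta_n(h)\ge q_n-\beta$ wherever $\Theta_n(h)>0$. By (A.4), the left side of (A.7) is at least $cf_n/\log^2n$. This proves (A.7) for large $n_0$.

**Step 5: starting from rest.** Put $l=n_0-1$, $t_1=0$ and $t_{n+1}=\alpha_nt_n+1$. Let $G=-v_l/t_l$ and $T>0$. Define a sequence $(\tilde x_n)$ by
$$\tilde x_n=x_n\ \ (n\ge n_0),\qquad\tilde x_l=x_l+\alpha_lt_lTe,\qquad\tilde x_n-\tilde x_{n-1}=-t_n(G+Te)\ \ (1\le n\le l).$$
Then $\tilde x_0=\tilde x_1$. The corresponding vectors $\tilde G_n=\alpha_{n-1}\tilde v_{n-1}-\tilde v_n$ equal $G+Te$ for $2\le n\le l$. For $n\ge n_0$ they equal $G_n$, with the single exception
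$$\tilde G_{n_0+1}=G_{n_0+1}-\alpha_{n_0}\alpha_lt_lTe.$$
Let $\tilde f=\max\{f,\ell_1,\ell_2\}$, where
$$\ell_1(x)=\langle G+Te,x\rangle-\|G\|-1,\qquad\ell_2(x)=f_{n_0+1}+\langle\tilde G_{n_0+1},x-x_{n_0+1}\rangle.$$
These affine functions have the following properties.

- Both are negative at $0$, so $\tilde f=f$ near $0$.
- We have $\ell_2\le f$ on the half-space $\langle x,e\rangle\ge0$, which contains every $\tilde x_n$. Equality holds at $x_{n_0+1}$.
- We have $\ell_1(x_n)<0$ for $n\ge n_0$.
- For $n\le l$, we have $\ell_1(\tilde x_n)\ge cT^2-C$, whereas $f(\tilde x_n)\le C(1+T)$.

For large $T$, it follows that $\tilde G_n\in\partial\tilde f(\tilde x_n)$ for all $n\ge2$.

Finally, let $F(y)=\min_x\{\tilde f(x)+\frac12\|x-y\|^2\}$. This function is convex with $1$-Lipschitz gradient. Each $y$ is uniquely $x+g$ with $g\in\partial\tilde f(x)$, and then
$$\|x\|\le\|y\|,\qquad\nabla F(y)=g,\qquad F(y)=\tilde f(x)+\tfrac12\|g\|^2.$$
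Hence $(\tilde x_n)$ is an orbit of (1.2) for $F$. Inequality (A.7) gives $H(\beta)$, and $\tilde f\ge\psi_0$ gives $\mathcal L(p)$. The subgradient inequality at $x_n$ gives
$$F(x_n)\ge f_n-\tfrac12\|G_n\|^2\sim S(n)/q\sim\rho_n/q.\qquad∎$$

## B A general lemma

The following is a truncated version of the construction in [2].

**Lemma B.1.** *Let $\Omega:\mathbb R\to[1,\infty)$ be continuous, nondecreasing and unbounded, with $\Omega(t+1)\le2\Omega(t)$. There is a smooth curve $\zeta$ in a finite-dimensional unit sphere, whose values have nonnegative inner products, such that*
$$\|\zeta^{(j)}(t)\|\le C\,\Omega(t)^{j-1/3}\qquad(j=1,2,3),$$
$$\|\zeta(t)-\zeta(t')\|\ge c\min\{\delta^{1/3},\Omega(t)^{2/3}\delta\}\qquad(\delta=|t-t'|\le1).$$

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $t_l=\inf\{t:\Omega(t)\ge2^l\}$ and $\chi_l=\chi(\cdot-t_l)$, with $\chi_l\equiv1$ if $t_l=-\infty$. On $[t-1,t+1]$ we have $\chi_l=1$ if $2^l\le\Omega(t)$, and $\chi_l=0$ if $2^l>8\Omega(t)$.

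For an integer $D\ge4$, let $e_0,\dots,e_{D-1}$ be the standard basis of $\mathbb C^D$, and set
$$Z(t)=\sum_{l\ge0}\chi_l(t)\,2^{-l/3}e^{i2^lt}\,e_{l\bmod D}.$$
Summing geometric series shows that $Z$ is bounded and satisfies the derivative bounds.

Given $0<\delta\le1$, let $l$ be the largest integer with $2^l\le\min\{1/\delta,\Omega(t)\}$, and put $A=2^{2l/3}\delta$. Between $t$ and $t'$, the terms in coordinate $l\bmod D$ vary as follows.

- Term $l$ varies by at least $A/2$.
- The terms $l-D,l-2D,\dots$ vary in total by at most $C2^{-2D/3}A$.
- The terms $l+D,l+2D,\dots$ vanish if $2^{l+1}>\Omega(t)$. Otherwise $2^{l+1}\delta>1$, and they vary in total by at most $C2^{-(l+D)/3}\le2C2^{-D/3}A$.

Here $C$ does not depend on $D$. For large $D$ we obtain $\|Z(t)-Z(t')\|\ge A/4$, which is the required lower bound for $Z$.

Choose $\epsilon>0$ with $\epsilon\|Z\|\le\frac12$ everywhere. Then $\zeta=\big(\epsilon Z,\sqrt{1-\epsilon^2\|Z\|^2}\big)\in\mathbb R^{2D+1}$ satisfies both estimates, and its values have inner products at least $\frac12$. ∎
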